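# Adversarial Delay Has a Dimension-Free Cost in Robust Linear Dueling Bandits with Post-serving Context

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $d$-dimensional linear dueling bandits with post-serving contexts, $\mathcal C$ corrupted outcomes, and delayed feedback. For a parametric post-serving mapping, Oh (2026) obtained regret $\widetilde O(d\sqrt T+d\mathcal C+d\sqrt\Lambda)$ under adversarial delays of total length $\Lambda$, and left the optimal dimension dependence of the last term open. We show that this term needs no dimension factor. Our algorithm, SC-Duel, has regret
$$\widetilde O\big(d\sqrt T+d\mathcal C+\sqrt\Lambda\big)$$
with high probability against adaptively chosen contexts, delays and corruptions. Under stochastic delays of mean $\mu_\tau$, it replaces the earlier term $d\mu_\tau$ by $\min\{\sqrt d\,\mu_\tau,\sqrt{T\mu_\tau}\}$. Both bounds are minimax optimal up to logarithmic factors. The algorithm needs no information about the delays, and the post-serving contexts may be delayed as well.

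## 1. Introduction

A system that learns from pairwise preferences rarely receives clean and immediate answers. Comparisons arrive late and out of order, and some are falsified. Some of the features that decide a comparison appear only after the items have been served.

Oh (2026) combined these difficulties in one model and proposed RCDP-UCB. With a parametric post-serving mapping, its regret is $\widetilde O(d\sqrt T+d\mathcal C)$ plus a delay term. That term is $d\sqrt\Lambda$ for adversarial delays and $d\mu_\tau$ for stochastic delays, and the algorithm is tuned using its size. The paper also states lower bounds of order $\sqrt{d\Lambda}$ and $d\mu_\tau$. It lists the remaining $\sqrt d$ gap and delayed post-serving contexts as open problems.

We show that, under the norm assumptions of that upper bound, the optimal delay terms lie below even those lower bounds. There is no contradiction, because the instances behind the lower bounds have norms that grow with $d$ (Remark 5.5).

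**Table 1.** Regret up to logarithms, for a fixed link and norm bound and a parametric post-serving mapping. $Q$ is the largest number of simultaneously pending outcomes, and $K$ is the number of arms.

| Setting | Corruption | Delay | Reference | Upper bound |
|---|---|---|---|---|
| Linear, fixed arms | No | Adversarial | Schlisselberg et al. (2026) | $\sqrt{dT\log K}+Q$ |
| Generalized linear | No | Stochastic | Howson et al. (2023) | $d\sqrt T+d^{3/2}\mu_\tau$ |
| Dueling | Yes | None | Di et al. (2024) | $d\sqrt T+d\mathcal C$ |
| Dueling | Yes | Adversarial | Oh (2026) | $d\sqrt T+d\mathcal C+d\sqrt\Lambda$ |
| Dueling | Yes | Stochastic | Oh (2026) | $d\sqrt T+d\mathcal C+d\mu_\tau$ |
| Dueling | Yes | Adversarial | **This paper** | $d\sqrt T+d\mathcal C+\sqrt\Lambda$ |
| Dueling | Yes | Stochastic | **This paper** | $d\sqrt T+d\mathcal C+\min\{\sqrt d\mu_\tau,\sqrt{T\mu_\tau}\}$ |

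The paper makes three contributions.

- **Optimal regret.** We reduce the adversarial delay term by a factor of $d$ and the stochastic one by at least $\sqrt d$, and we give matching lower bounds. In particular, an average adversarial delay of up to $d^2$ leaves the regret rate unchanged.
- **Algorithm design.** SC-Duel combines a slowly moving estimator with a randomized challenger. It solves only convex programs and uses neither $\Lambda$ nor $\mu_\tau$.
- **A wider model.** Post-serving contexts may arrive late. If the adversary sees the selected pair before choosing its delay, a different setting of one parameter gives the delay term $d^{1/4}\sqrt\Lambda$.

## 2. Related Work

**Linear Contextual Dueling Bandits.** Regret $\widetilde O(d\sqrt T)$ with immediate, clean feedback is due to Saha (2021) and Bengs et al. (2022). Wang et al. (2026) treat stochastic delays, with a bound in which the waiting window multiplies $d\sqrt T$. Our challenger distribution is a variant of the log-determinant barrier of Foster et al. (2020). Its optimality conditions resemble the gap-dependent allocation constraints of Lattimore and Szepesvári (2017).

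**Robustness to Adversarial Corruption.** The uncertainty weights we use were introduced by He et al. (2022) and brought to dueling bandits by Di et al. (2024). The $\Omega(d\mathcal C)$ lower bound goes back to Bogunovic et al. (2021).

**Delayed Feedback Mechanisms.** With full information, gradient descent has a dimension-free delay cost (Quanrud and Khashabi, 2015). Schlisselberg et al. (2026) obtain dimension-free costs for linear bandits by phased elimination, which requires a fixed arm set. Levy et al. (2025) charge delay to the movement of a regression oracle, an idea that we also use. Their oracle-based bound assumes in-order arrivals and depends polynomially on the number of arms and the largest delay. Our delay lower bound uses the orthogonal-phase construction that Han et al. (2020) gave for batched bandits.

**Post-Serving Contexts and Partial Observability.** Wang et al. (2023) introduced post-serving contexts. Their generalized elliptical potential lemma, also used by Oh (2026), requires nondegenerate context noise. Our analysis uses Jensen's inequality instead and needs no such condition.

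## 3. Problem Formulation

**Basic Setup with Post-serving Contexts.** In round $t\in[T]$, where $T\ge2$, an adversary presents pre-serving contexts $x_{t,1},\dots,x_{t,K}\in\mathbb R^{d_x}$. The learner selects a pair $(a_t,b_t)\in[K]^2$. Post-serving contexts $y_{t,k}\in\mathbb R^{d_y}$ are then drawn, with mean $\phi_*(x_{t,k})$ conditionally on everything so far. Write
$$z_{t,k}=(x_{t,k},y_{t,k}),\qquad z^*_{t,k}=(x_{t,k},\phi_*(x_{t,k})),\qquad v_t=z_{t,a_t}-z_{t,b_t},$$
and let $d=d_x+d_y$. Finally, an outcome $l_t\in\{0,1\}$ is drawn with conditional mean $g(\langle\Theta_*,v_t\rangle)$. The adversary always knows $\Theta_*$ and the entire past, including outcomes that the learner has not received.

**Feedback Delay.** The feedback of round $t$ is delivered, with its index, at the end of round $t+\tau_t$, where $\tau_t$ is a nonnegative integer. The contexts $y_{t,a_t},y_{t,b_t}$ are delivered no later than that. We distinguish two models.

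1. *Pair-blind delays.* The delay $\tau_t$ is fixed, unseen by the learner, before the learner draws its pair. This includes both regimes of Oh (2026): adaptive adversarial delays and independent stochastic delays.
2. *Pair-aware delays.* The delay may also depend on $(a_t,b_t)$. It is fixed before the $y_{t,k}$ and $l_t$ are drawn.

Let $\mathcal A_t=\{s\le T:s+\tau_s<t\}$ be the set of rounds whose feedback is available in round $t$. Define
$$\Lambda=\sum_{t\le T}\min\{\tau_t,T\},\qquad Q=\max_{t\le T}\#\{s\le t:s+\tau_s>t\}.$$
These are realized quantities, so any budget on $\sum_t\tau_t$ bounds $\Lambda$.

**Feedback Corruption.** After seeing $l_t$, the adversary chooses the delivered outcome $o_t\in\{0,1\}$, subject to $\sum_t|o_t-l_t|\le\mathcal C$. As in Oh (2026), the learner knows $\mathcal C$.

**Regret Definition.** The regret is $R_T=\sum_{t\le T}r_t$, where
$$r_t=\max_k\langle\Theta_*,z^*_{t,k}\rangle-\tfrac12\langle\Theta_*,z^*_{t,a_t}+z^*_{t,b_t}\rangle .$$

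## 4. SC-Duel

We keep the regularity conditions of Oh (2026), with $M$ and $\kappa$ known.

**Assumption 4.1.** $\|\Theta_*\|\le M$, and $\|z_{t,k}\|\le1/2$ for all $t,k$.

**Assumption 4.2.** The link $g:\mathbb R\to[0,1]$ is continuously differentiable, and $\dot g\ge\kappa>0$ on $[-M,M]$.

The learner may use any predictor of $\phi_*$. Let $\hat z_{t,k}$ be the predicted feature vector, projected onto the ball of radius $1/2$. The projection does not increase the error. Our bounds depend on the predictor only through
$$\varepsilon_t=\max_k\|\hat z_{t,k}-z^*_{t,k}\|,\qquad \mathcal E_T=\sum_{t\le T}\Big(\varepsilon_t+\mathbb I\{\varepsilon_t>d^{-1/2}\}\Big).$$
Remark 5.6 evaluates $\mathcal E_T$ under the learnability rate of Oh (2026).

Replacing $(\Theta_*,g(\cdot),\kappa)$ by $(\Theta_*/M,g(M\,\cdot),M\kappa)$ divides the regret by $M$. **In the algorithm, the lemmas and the proofs we therefore take $M=1$**, which forces $\kappa\le1/2$.

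Let $\mathcal M$ be the set of powers of two in $[\sqrt T,2T]$, and let $J=|\mathcal M|$. For a confidence level $\delta\in(0,1)$, set
$$L=6\log\frac{2dT}\delta,\qquad \lambda=\frac{dL}{\kappa^2},\qquad \gamma=\frac{\sqrt T+\mathcal C}\kappa,\qquad \beta=10\sqrt J .$$
With $G$ a primitive of $g$, define the loss $\ell_s(\Theta)=G(\langle\Theta,v_s\rangle)-o_s\langle\Theta,v_s\rangle$.

**Confidence sets.** For each $m\in\mathcal M$, we process the rounds of delay less than $m$ in the order in which they were played:
$$w^m_s=\frac{\mathbb I\{\tau_s<m\}}{\max\{\lambda,\ \gamma\|v_s\|_{(V^m_{s-1})^{-1}}\}},\qquad V^m_t=I+\sum_{s\le t}w^m_sv_sv_s^\top,\qquad \widehat\Theta^m_t\in\arg\min_{\|\Theta\|\le1}\sum_{s\le t}w^m_s\ell_s(\Theta).$$
Here $V^m_t=I$ for $t\le0$. In round $t$ the learner knows these objects up to index $t-m$. It can therefore form $W_t=\sum_{m\in\mathcal M}V^m_{t-m}$ and the nested convex sets
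$$\mathcal K_t=\Big\{\Theta:\ \|\Theta\|\le1,\ \ \|\Theta-\widehat\Theta^m_s\|_{V^m_s}\le4\ \text{ for all }m\in\mathcal M,\ 1\le s\le t-m\Big\}.$$

**Stable center.** The estimator used for play is unweighted and heavily regularized:
$$\Theta_t=\arg\min_{\Theta\in\mathcal K_t}\Big\{\tfrac12\|\Theta\|^2+\frac1{\kappa\gamma}\sum_{s\in\mathcal A_t}\ell_s(\Theta)\Big\}.\tag{1}$$
If $\mathcal K_t$ is empty, set $\Theta_t=0$.

**Challenger.** The first arm $a_t$ maximizes $\langle\Theta_t,\hat z_{t,k}\rangle$. Suppressing $t$, put $\hat v_k=\hat z_{t,a_t}-\hat z_{t,k}$ and $\Delta_k=\langle\Theta_t,\hat v_k\rangle\ge0$. Fix a parameter $\rho\in[1,d]$. For $f\in\mathbb R^K_+$, write $|f|=\sum_kf_k$ and
$$H(f)=W_t+\rho\sum_kf_k\hat v_k\hat v_k^\top .$$
For $\nu>0$, let
$$h^\nu\in\arg\max_{f\in\mathbb R_+^K}\Big\{\beta^2\log\det H(f)-\rho\sum_kf_k(\Delta_k+\nu)^2\Big\}.$$
The objective is concave and tends to $-\infty$ as $|f|\to\infty$. Its optimality conditions are
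$$\beta\|\hat v_k\|_{H(h^\nu)^{-1}}\le\Delta_k+\nu\quad\text{for all }k,\qquad\text{with equality if }h^\nu_k>0.\tag{2}$$
In particular $h^{2\beta}=0$, because $H(f)\succeq I$ and $\|\hat v_k\|\le1$.

> **Algorithm 1: SC-Duel (Stable-Center Dueling).** In each round $t$:
> 1. Receive the contexts and predict the features $\hat z_{t,k}$. Compute $W_t$, $\Theta_t$ and $a_t$.
> 2. Set $\nu=2\beta$. While $\nu>1/T$ and $|h^{\nu/2}|\le1/2$, halve $\nu$.
> 3. Put $h=h^\nu$ and $h'=h^{\nu/2}/\max\{1,2|h^{\nu/2}|\}$. Each has mass at most $1/2$.
> 4. Form $p_t$ from $h+h'$ by placing the remaining probability on $a_t$.
> 5. Draw $b_t\sim p_t$, play $(a_t,b_t)$, and record any feedback that arrives.

## 5. Regret Analysis

The analysis of RCDP-UCB treats a pending outcome like a corrupted one, and a corrupted outcome costs $d$. We instead compare the center used in round $t$ with a later center that has already received the outcome of round $t$. Using the earlier center costs at most a constant times the Euclidean distance between the two. This requires two facts: the confidence sets must be valid with a radius that does not depend on the delays, and the center must move little.

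Throughout, $\widetilde O$ hides absolute constants and powers of $L$. For the analysis, we replace $\tau_t$ by $\min\{\tau_t,T\}$, which does not affect play. We also extend (1) to $t>T$ by setting $\mathcal K_t=\mathcal K_T$.

**Lemma 5.1 (Estimation Error Bound).** *With probability at least $1-Je^{-L}$, $\Theta_*\in\mathcal K_t$ for all $t$. Moreover, for each $m\in\mathcal M$,*
$$\sum_{t:\tau_t<m}\|v_t\|_{(V^m_{t-1})^{-1}}\le4dL\gamma .$$

Let $U_t=I+\gamma^{-1}\sum_{s\in\mathcal A_t}v_sv_s^\top$. For an increasing sequence $\pi=(s_0,\dots,s_n)$ of positive integers, define
$$\operatorname{Var}(\pi)=\sum_{i=1}^n\Big(\|\Theta_{s_i}-\Theta_{s_{i-1}}\|^2_{U_{s_{i-1}}}+\|\Theta_{s_i}-\Theta_*\|^2_{U_{s_i}-U_{s_{i-1}}}\Big).$$

**Lemma 5.2 (Stability of the Center).** *On the event of Lemma 5.1, outside a further event of probability $6T^3e^{-L}$, every sequence $\pi$ satisfies $\operatorname{Var}(\pi)\le18L^3$.*

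**Theorem 5.3 (Regret Upper Bound).** *Under Assumptions 4.1 and 4.2, each of the following holds with probability at least $1-\delta$.*

*(a) For pair-blind delays, SC-Duel with $\rho=d$ satisfies*
$$R_T=\widetilde O\Big(\frac{d(\sqrt T+\mathcal C)}\kappa+M\mathcal D+M\mathcal E_T\Big),\qquad\text{where }\mathcal D=\min\{\sqrt\Lambda,\ \sqrt d\,Q\}.$$

*(b) For i.i.d. delays of mean $\mu_\tau$, the same algorithm satisfies this bound with $\mathcal D=\min\{\sqrt{T\mu_\tau},\sqrt d\,\mu_\tau\}$. No tail condition is needed.*

*(c) For pair-aware delays and any $\rho\in[1,d]$, the bound holds with $\mathcal D=(\sqrt\rho+\sqrt{d/\rho})\sqrt\Lambda$. For $\rho=\sqrt d$ this is $2d^{1/4}\sqrt\Lambda$.*

*Proof Sketch.*

**Step 1: Instantaneous regret.** By (2), the regret of a round is controlled by the average width $\|\hat v_k\|_{H^{-1}}$ of the challenger and by a comparison with any point of $\mathcal K_t$.

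**Step 2: Widths.** The matrix $H$ includes the challenger distribution itself. So if the determinant of the design matrix has doubled $N$ times while feedback was pending, the average width exceeds a constant times its undelayed value by at most $\sqrt{N/\rho}$. These excesses sum to $\widetilde O(d\sqrt T+\sqrt{d\Lambda/\rho})$.

**Step 3: Comparison.** We group rounds by the scale of their delay and compare with later centers. By Lemma 5.2, this costs $\widetilde O(d\gamma+\sqrt\Lambda)$ for pair-blind delays. Taking $\rho=d$ removes the dimension from the delay term of Step 2. ∎

**Theorem 5.4 (Minimax Lower Bound).** *Take the logistic link, $M=1$, $d\ge8$, $T\ge d^2$, $K=2^d$ and no post-serving contexts. Let $\mathcal C,\Lambda_0,\mu_\tau$ be nonnegative integers. In each of the two cases below, every algorithm has an instance satisfying Assumptions 4.1 and 4.2 on which*
$$\mathbb ER_T=\Omega\big(\min\{T,\ d\sqrt T+d\mathcal C+\mathcal D\}\big).$$

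- *The delays are fixed in advance and sum to at most $\Lambda_0$, and $\mathcal D=\sqrt{\Lambda_0}$.*
- *Every delay equals $\mu_\tau$, and $\mathcal D=\min\{\sqrt{T\mu_\tau},\sqrt d\,\mu_\tau\}$.*

**Remark 5.5 (Optimality and the earlier lower bound).** Since $R_T\le MT$, parts (a) and (b) are optimal up to logarithms for fixed $M$ and $\kappa$, whenever $\mathcal E_T=\widetilde O(d\sqrt T)$.

The $\sqrt{d\Lambda}$ instance of Oh (2026) has $\Theta_*\in\{\pm1/8\}^d$, so $M=\sqrt d/8$. Its regret is thus of order $M\sqrt\Lambda$, in agreement with part (a). The $d\mu_\tau$ instance has both its parameter and its features of norm $\Theta(\sqrt d)$. Theorem 5.3 shows that neither of those rates is a lower bound when $M$ and $\kappa$ are fixed.

**Remark 5.6 (Post-serving contexts).** Oh (2026) uses the rate $\varepsilon_t\le C_0\sqrt{d_x}\,t^{-a}\log(t/\delta)$ with $a\in(0,1/2]$. For fixed $a$ and $C_0$, it gives
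$$\mathcal E_T=\widetilde O\Big(\sqrt{d_x}\,T^{1-a}+\min\{T,(d\,d_x)^{1/(2a)}\}\Big).$$
The corresponding term derived in that paper's proof is $\sqrt{d\,d_x}\,T^{1-a}$. Ours is never larger, because $\mathcal E_T\le(1+\sqrt d)\sum_t\varepsilon_t$, and for large $T$ it is smaller by a factor of $\sqrt d$. For $a=1/2$ it is absorbed by $d\sqrt T$.

If post-serving contexts are delayed, suppose the rate holds with $t$ replaced by $1+|\mathcal A_t|\ge t-Q$. Then the bound on $\mathcal E_T$ grows by at most $2Q$. Any $Q$ simultaneously pending rounds have delays at least $1,2,\dots,Q$, so $Q\le\sqrt{2\Lambda}$. The regret rates are therefore unchanged.

Complete proofs are in Appendices A–C.

## 6. Conclusion and Discussion

With bounded norms and a parametric post-serving mapping, the minimax regret under corruption and adversarial delay is $\widetilde\Theta(\min\{T,d\sqrt T+d\mathcal C+\sqrt\Lambda\})$. One algorithm attains this rate and the optimal stochastic-delay rate without any knowledge of the delays.

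**Limitations.** The corruption budget must be known, and a delay may not depend on the outcome of its own round. For pair-aware delays, a factor $d^{1/4}$ separates our upper and lower bounds. Optimality refers to the worst case over $K$, and we prove no lower bound for the term $\mathcal E_T$. We assume that the convex programs are solved exactly, and we report no experiments.

# Supplementary Material

Write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on everything determined before $b_t$ is drawn. For pair-blind delays this includes $\tau_t$. Let $\eta_t=l_t-g(\langle\Theta_*,v_t\rangle)$. Conditionally on everything before $l_t$, including $\tau_t$ and $v_t$, this variable has mean zero and lies in an interval of length one.

We use three concentration inequalities.

**(F1)** (Abbasi-Yadkori et al., 2011, Theorem 1.) Let $X_s$ be predictable vectors, let $\zeta_s$ be conditionally $R$-sub-Gaussian, and put $V_t=I+\sum_{s\le t}X_sX_s^\top$. With probability at least $1-e^{-L}$, for all $t$,
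$$\Big\|\sum_{s\le t}\zeta_sX_s\Big\|^2_{V_t^{-1}}\le R^2(\log\det V_t+2L).$$

**(F2)** (Pinelis, 1994, Theorem 3.5.) A sum of $n$ martingale differences in Euclidean space, each of norm at most one, has norm at most $\sqrt{2nL}$ with probability at least $1-2e^{-L}$.

**(F3)** Let $X_1,\dots,X_T$ be adapted $n\times n$ matrices with $0\preceq X_t\preceq I$ and conditional means $\bar X_t$. With probability at least $1-ne^{-L}$,
$$\sum_t\bar X_t\preceq2\sum_tX_t+2LI .$$
This follows by the method of Tropp (2011). Since $e^{-X_t}\preceq I-X_t/2$, the logarithm of the conditional mean of $e^{-X_t}$ is at most $-\bar X_t/2$. Lieb's theorem says that $A\mapsto\operatorname{tr}\exp(B+\log A)$ is concave for symmetric $B$. Hence $\operatorname{tr}\exp\sum_{s\le t}(\bar X_s/2-X_s)$ is a supermartingale starting at $n$, and Markov's inequality gives the claim.

We also use that $\log_2\det V^m_t$ and $\log_2\det U_t$ are at most $d\log_2(1+T)\le dL$.

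## A. Proofs of Lemmas 5.1 and 5.2

### Proof of Lemma 5.1

This is the weighting argument of He et al. (2022) and Di et al. (2024). Fix $m$ and drop it from the notation. Put
$$u=\widehat\Theta_t-\Theta_*,\qquad S=\sum_{s\le t}w_s(\eta_s+o_s-l_s)v_s .$$
First-order optimality on the unit ball and $\dot g\ge\kappa$ give $\kappa\|u\|^2_{V_t-I}\le\langle S,u\rangle$. Since $\|u\|^2\le2\|u\|_{V_t}$, it follows that
$$\|u\|_{V_t}\le2+\|S\|_{V_t^{-1}}/\kappa .$$

Apply (F1) with $X_s=\sqrt{w_s}\,v_s$, $\zeta_s=\sqrt{w_s}\,\eta_s$ and $R^2=1/(4\lambda)$. The noise part of $S$ then has $V_t^{-1}$-norm at most $\sqrt{3dL/(4\lambda)}\le\kappa$. The corruption part has norm at most $\mathcal C/\gamma\le\kappa$, because $w_s\|v_s\|_{V_t^{-1}}\le1/\gamma$. Thus $\|u\|_{V_t}\le4$ for all $t$. A union bound over $m$ proves the first claim.

For the second claim, let $e_s=\|v_s\|_{V_{s-1}^{-1}}$. Since $w_se_s^2\le1$,
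$$\sum_sw_se_s^2\le2\sum_s\log(1+w_se_s^2)=2\log\det V_T\le2dL .$$
The rounds with $w_s=1/\lambda$ contribute at most $\sqrt{2T\lambda dL}\le2dL\gamma$ to $\sum_s e_s$. The other rounds with $\tau_s<m$ have $e_s=\gamma w_se_s^2$, and they contribute at most $2dL\gamma$. ∎

### Proof of Lemma 5.2

All quantities are constant from time $2T+1$ onward. It therefore suffices to consider sequences in $[2T+1]$.

**Step 1: Variation of the noise and corruption.** Let
$$\xi_t=\frac1{\kappa\gamma}\sum_{j\in\mathcal A_t}(\eta_j+o_j-l_j)v_j .$$
For fixed $s<t$, whether $j\in\mathcal A_t\setminus\mathcal A_s$ is decided before $l_j$ is drawn. So the first $n$ selected terms $\eta_jv_j$, taken in order of play and padded with zeros, are martingale differences. Apply (F2) for all $s<t\le2T+1$ and all $n\le T$. Outside an event of probability $6T^3e^{-L}$,
$$\Big\|\sum_{j\in\mathcal A_t\setminus\mathcal A_s}\eta_jv_j\Big\|^2\le2L\,|\mathcal A_t\setminus\mathcal A_s|\qquad\text{for all }s<t .$$
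By Minkowski's inequality, every increasing sequence then satisfies
$$\Big(\sum_i\|\xi_{s_i}-\xi_{s_{i-1}}\|^2\Big)^{1/2}\le\frac{\sqrt{2LT}+\mathcal C}{\sqrt T+\mathcal C}\le X:=\sqrt{2L}.\tag{3}$$

**Step 2: A potential inequality.** Let $u_t=\Theta_t-\Theta_*$ and
$$F_t(\Theta)=\tfrac12\|\Theta\|^2+\frac1{\kappa\gamma}\sum_{j\in\mathcal A_t}\big(\ell_j(\Theta)-\ell_j(\Theta_*)\big).$$
Fix $s<t$. On the unit ball, $\nabla^2F_s\succeq U_s$. The point $\Theta_s$ minimizes $F_s$ over the convex set $\mathcal K_s$, which contains $\Theta_t$. Hence
$$F_s(\Theta_t)-F_s(\Theta_s)\ge\tfrac12\|\Theta_t-\Theta_s\|^2_{U_s}.$$
Expanding the newly arrived losses around $\Theta_*$ gives
$$F_t(\Theta_t)-F_s(\Theta_t)\ge\tfrac12\|u_t\|^2_{U_t-U_s}-\langle u_t,\xi_t-\xi_s\rangle .$$

Let $A^2=\max_\pi\operatorname{Var}(\pi)$. Choose a maximizer with $s_0=1$, which is possible because prepending a point only adds nonnegative terms. Sum the two inequalities along this sequence. Since $F_1\ge0$ and $F_t(\Theta_t)\le F_t(\Theta_*)\le1/2$, we obtain
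$$A^2\le1+2Y(\pi),\qquad\text{where }Y(\pi)=\sum_i\langle u_{s_i},\xi_{s_i}-\xi_{s_{i-1}}\rangle .$$

**Step 3: A pathwise bound on $Y$.** The adversary sees pending outcomes, so the noise need not be a martingale in order of arrival. We use the point-removal argument of Young (1936) instead.

Deleting an interior point $s_i$ from any sequence changes $Y$ by
$$\langle\Theta_{s_{i+1}}-\Theta_{s_i},\ \xi_{s_i}-\xi_{s_{i-1}}\rangle .$$
By Cauchy–Schwarz, (3) and $U_t\succeq I$, the absolute values of these changes sum over $i$ to at most $AX$. So if there are $p$ interior points, one of them can be deleted at a cost of at most $AX/p$. Repeat until only the endpoints remain, at which stage $|Y|\le2X$. This gives
$$Y(\pi)\le2X+AX\sum_{p\le2T}\frac1p\le2X+AXL .$$
Thus $A^2\le1+4X+2AXL$. It follows that $A\le2XL+\sqrt{1+4X}\le3XL$, so $A^2\le18L^3$. ∎

## B. Proof of Theorem 5.3

We first bound the widths computed from an outdated design matrix.

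**Lemma B.1.** *Let $0\prec V\preceq V'$ and $N=\lfloor\log_2(\det V'/\det V)\rfloor$. Let $x_1,\dots,x_K$ be vectors, and let $\omega_k\ge0$ satisfy $\sum_k\omega_k\le q$. If $H\succeq V+\rho\sum_k\omega_kx_kx_k^\top$, then*
$$\sum_k\omega_k\|x_k\|_{H^{-1}}\le\sqrt2\sum_k\omega_k\|x_k\|_{V'^{-1}}+\sqrt{qN/\rho}.$$

*Proof.* Change coordinates so that $V=I$. Let $P$ project onto the eigenvectors of $V'$ with eigenvalue at most $2$. Then $I-P$ has rank at most $N$, and $\|Px\|\le\sqrt2\|x\|_{V'^{-1}}$ for all $x$. For $c>0$, put
$$S=\sum_k\omega_k\|Px_k\|,\qquad A=\sum_k\frac{\omega_kx_kx_k^\top}{c+\|Px_k\|}.$$
Then $H\succeq I+\rho cA$. The matrix $B=A(I+\rho cA)^{-1}$ satisfies both $B\preceq A$ and $B\preceq I/(\rho c)$. Therefore
$$\operatorname{tr}(AH^{-1})\le\operatorname{tr}(PB)+\operatorname{tr}((I-P)B)\le S+\frac N{\rho c}.$$
By Cauchy–Schwarz,
$$\Big(\sum_k\omega_k\|x_k\|_{H^{-1}}\Big)^2\le(S+cq)\operatorname{tr}(AH^{-1})\le(S+cq)\Big(S+\frac N{\rho c}\Big).$$
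The infimum of the right side over $c>0$ is $(S+\sqrt{qN/\rho})^2$. ∎

**Notation.** Let $m_0=\min\mathcal M<2\sqrt T$. For each round, define
$$c_t=\min\{m\in\mathcal M:\tau_t<m\},\qquad m_t=\min\Big\{m\in\mathcal M:\mathbb P_t(\tau_t\ge m)\le\frac1{2\rho}\Big\},$$
$$q_{t,m}=\mathbb P_t(c_t\ge m),\qquad \Sigma_t=\mathbb E_t\big[\mathbb I\{\tau_t<m_t\}\,v_tv_t^\top\big].$$
Both minima exist because $\tau_t\le T<\max\mathcal M$. The scale $m_t$ is determined before $b_t$ is drawn, and $q_{t,m_t}>1/(2\rho)$. For pair-blind delays, $m_t=c_t$ and $q_{t,m_t}=1$.

For a scale $m$ and $1\le i\le\lceil T/m\rceil$, put
$$B^m_i=\big((i-1)m,\,im\big]\cap[T],\qquad n^m_i=\sum_{t\in B^m_i}\sqrt{q_{t,m}}.$$
The delays enter the regret only through
$$Z=\max_{m\in\mathcal M}\ \max_{|\mathcal I|\le2dL}\Big(\sum_{i\in\mathcal I}(n^m_i)^2\Big)^{1/2}.$$

We work on the events of Lemmas 5.1 and 5.2 and of the concentration bounds invoked below. These are at most $JT$ matrix and $J+1$ scalar applications of (F3), one Azuma bound, and $T+1$ Chernoff bounds for part (b). The total failure probability is at most $13dT^3e^{-L}\le\delta$.

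### Step 1: Instantaneous Regret

Define
$$\Phi_t=\max_{f\in\{h,h'\}}\sum_kf_k\|\hat v_k\|_{H(f)^{-1}},\qquad \Psi_t=\min_{\Theta\in\mathcal K_t}\Big\{2\|\Theta-\Theta_t\|+\rho\|\Theta-\Theta_*\|^2_{\Sigma_t}\Big\}.$$
We claim that
$$\mathbb E_tr_t\le8\beta\Phi_t+\Psi_t+3\varepsilon_t+\mathbb I\{\varepsilon_t>d^{-1/2}\}+2/T.\tag{4}$$

The equality case of (2) gives $\sum_kh_k\Delta_k\le\beta\Phi_t$. Scaling $h^{\nu/2}$ down only increases the widths, so also $\sum_kh'_k(\Delta_k+\nu/2)\le\beta\Phi_t$. When the loop ends, either $\nu\le1/T$ or $|h'|=1/2$. Since $\Delta_{a_t}=0$, in both cases
$$\mathbb E_t\Delta_{b_t}+\nu\le5\beta\Phi_t+1/T.\tag{5}$$

Let $\Theta$ attain the minimum in $\Psi_t$, and put $u=\Theta-\Theta_*$, so that $\|u\|\le2$. Since $r_t\le1$ and $\rho\le d$, inequality (4) is trivial unless $\rho\|u\|^2_{\Sigma_t}\le1$ and $\rho\varepsilon_t^2\le1$. Assume both.

Let $v^*_k=z^*_{t,a_t}-z^*_{t,k}$. Then $\|v^*_k-\hat v_k\|\le2\varepsilon_t$ and $\mathbb E_t[v_t\mid b_t,\tau_t]=v^*_{b_t}$. Split according to whether $\tau_t\ge m_t$, and use Jensen's inequality when $\tau_t<m_t$. This gives
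$$\rho\,\mathbb E_t\langle u,\hat v_{b_t}\rangle^2\le4\rho\,\mathbb P_t(\tau_t\ge m_t)+2\rho\|u\|^2_{\Sigma_t}+32\rho\varepsilon_t^2\le36 .$$
Both $\Theta$ and $\Theta_*$ lie in $\mathcal K_t$, so $\|u\|^2_{W_t}\le64J$. Since $h\le p_t$, we get $\|u\|^2_{H(h)}\le64J+36\le\beta^2$. By (2), $|\langle u,\hat v_k\rangle|\le\Delta_k+\nu$ for every $k$.

Put $e=\|\Theta-\Theta_t\|+2\varepsilon_t$. The number $\langle\Theta_*,v^*_k\rangle$ differs from $\Delta_k-\langle u,\hat v_k\rangle$ by at most $e$. Hence
$$-\nu-e\le\langle\Theta_*,v^*_k\rangle\le2\Delta_k+\nu+e .$$
If $k^*$ is the optimal arm, then $r_t=-\langle\Theta_*,v^*_{k^*}\rangle+\frac12\langle\Theta_*,v^*_{b_t}\rangle$. Thus $\mathbb E_tr_t\le\mathbb E_t\Delta_{b_t}+\frac32(\nu+e)$, and (5) proves (4).

### Step 2: Bounding the Widths

Let
$$N^m_i=\Big\lfloor\log_2\frac{\det V^m_{\min\{im,T\}}}{\det V^m_{(i-2)m}}\Big\rfloor .$$
Telescoping separately over even and odd $i$ gives $\sum_iN^m_i\le2dL$. In particular, at most $2dL$ of these integers are nonzero. Cauchy–Schwarz then yields
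$$\sum_in^m_i\sqrt{N^m_i}\le\sqrt{2dL}\,Z.\tag{6}$$

Fix $t$ and $f\in\{h,h'\}$. For each $m$, apply Lemma B.1 with
$$x_k=\hat v_k,\qquad \omega_k=f_k\,\mathbb P_t(c_t=m\mid b_t=k),\qquad V=V^m_{t-m},\qquad V'=V^m_{t-1},\qquad H=H(f).$$
Since $f\le p_t$, we have $\omega_k\le\mathbb P_t(b_t=k,c_t=m)$, and so $\sum_k\omega_k\le q_{t,m}$. If $t\in B^m_i$, the integer $N$ of the lemma is at most $N^m_i$. For each $k$, the weights sum over $m$ to $f_k$. Writing $i(t,m)$ for the index of the block containing $t$, we obtain
$$\Phi_t\le\sqrt2\,\mathbb E_t\|\hat v_{b_t}\|_{(V^{c_t}_{t-1})^{-1}}+\sum_m\sqrt{q_{t,m}N^m_{i(t,m)}/\rho}.$$

By Jensen's inequality, the expectation is at most $2\varepsilon_t+\mathbb E_tY_t$, where $Y_t=\|v_t\|_{(V^{c_t}_{t-1})^{-1}}\in[0,1]$. Lemma 5.1 gives $\sum_tY_t\le4JdL\gamma$, and (F3) gives $\sum_t\mathbb E_tY_t\le2\sum_tY_t+2L$. Together with (6),
$$\sum_t\Phi_t=\widetilde O\Big(d\gamma+\sum_t\varepsilon_t+\sqrt{d/\rho}\;Z\Big).\tag{7}$$

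### Step 3: Bounding the Comparison Term

Fix $m$, and put
$$t_i=im+1,\qquad S_i=\{t\in B^m_i:m_t=m\},\qquad \bar\Sigma_i=\sum_{t\in S_i}\Sigma_t .$$
The bounds on $q_{t,m_t}$ give $|S_i|\le\chi n^m_i$, where $\chi=1$ for pair-blind delays and $\chi=\sqrt{2\rho}$ for pair-aware delays.

A round $t\in B^m_i$ with $\tau_t<m$ belongs to $\mathcal A_{t_{i+1}}\setminus\mathcal A_{t_{i-1}}$. Applying (F3) to the matrices $\mathbb I\{t\in S_i,\tau_t<m\}v_tv_t^\top$ therefore gives
$$\bar\Sigma_i\preceq2\gamma\,(U_{t_{i+1}}-U_{t_{i-1}})+2LI.\tag{8}$$
This is a matrix inequality, so it also applies to vectors that depend on later rounds.

Call $[t_{i-1},t_{i+1}]$ the $i$th *window*. Windows of the same parity overlap only at their endpoints. Apply Lemma 5.2 once for each parity, and use (8) and $\lceil T/m\rceil\le\gamma$. This gives
$$\sum_i\|\Theta_{t_{i+1}}-\Theta_*\|^2_{\bar\Sigma_i}\le72\gamma L^3+8L\gamma.\tag{9}$$
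Let $A_i^2$ be the largest value of $\operatorname{Var}(\pi)$ over sequences inside window $i$. Concatenating the maximizers of each parity gives
$$\sum_iA_i^2\le36L^3.\tag{10}$$
Call window $i$ *settled* if $U_{t_{i+1}}\preceq2U_{t_{i-1}}$.

**Unsettled windows.** The determinant of $U$ at least doubles across such a window, so there are at most $2dL$ of them. For $t\in S_i$, use the point $\Theta_{t_{i+1}}\in\mathcal K_t$ in the definition of $\Psi_t$:
$$\sum_{t\in S_i}\Psi_t\le2|S_i|A_i+\rho\|\Theta_{t_{i+1}}-\Theta_*\|^2_{\bar\Sigma_i}.$$
By Cauchy–Schwarz, (9) and (10), the unsettled windows contribute $\widetilde O(\chi Z+\rho\gamma)$ in total.

**Settled windows.** Here use the point $\Theta_t$ itself:
$$\sum_{t\in S_i}\Psi_t\le2\rho\|\Theta_{t_{i+1}}-\Theta_*\|^2_{\bar\Sigma_i}+2\rho\sum_{t\in S_i}\|\Theta_{t_{i+1}}-\Theta_t\|^2_{\Sigma_t}.$$
We bound the last sum by the dyadic decomposition used in the Rademacher–Menshov inequality. The window has length $2m$, a power of two. Repeated bisection gives a family $\mathcal P$ of subintervals, arranged in $1+\log_2(2m)\le L$ levels. Each interval $[t,t_{i+1}]$ is a concatenation of at most $L$ members of $\mathcal P$. Hence
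$$\|\Theta_{t_{i+1}}-\Theta_t\|^2_{\Sigma_t}\le L\sum_{[s,s']\in\mathcal P}\|\Theta_{s'}-\Theta_s\|^2_{\Sigma_t}.$$
In a settled window, (8) gives $\bar\Sigma_i\preceq2(\gamma+L)U_{t_{i-1}}$. On each level, the squared $U_{t_{i-1}}$-norms of the increments sum to at most $A_i^2$. Summing over $t\in S_i$ therefore gives
$$\sum_{t\in S_i}\|\Theta_{t_{i+1}}-\Theta_t\|^2_{\Sigma_t}\le2L^2(\gamma+L)A_i^2 .$$
By (9) and (10), the settled windows contribute $\widetilde O(\rho\gamma)$ in total.

Summing both cases over the $J$ scales,
$$\sum_t\Psi_t=\widetilde O(\rho\gamma+\chi Z).\tag{11}$$

### Step 4: Cumulative Regret

Azuma's inequality gives $R_T\le\sum_t\mathbb E_tr_t+\sqrt{TL}$. Combining this with (4), (7) and (11),
$$R_T=\widetilde O\Big(d\gamma+\mathcal E_T+\big(\chi+\sqrt{d/\rho}\big)Z\Big).\tag{12}$$

It remains to bound $Z$. At the scale $m_0$, every $n^{m_0}_i$ is at most $2\sqrt T$. For $m>m_0$, we have $q_{t,m}=\mathbb P_t(\tau_t\ge m/2)$. Cauchy–Schwarz and (F3) then give
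$$\sum_i(n^m_i)^2\le m\sum_tq_{t,m}\le2m\,\#\{t:\tau_t\ge m/2\}+2mL\le4\Lambda+4TL .$$
Thus $Z=\widetilde O(\sqrt{dT}+\sqrt\Lambda)$. Since $\chi+\sqrt{d/\rho}=O(\sqrt d)$, the contribution of $\sqrt{dT}$ to (12) is absorbed by $d\gamma$. This proves (c).

For pair-blind delays and $m>m_0$, the number $n^m_i$ counts the rounds of $B^m_i$ with $\tau_t\ge m/2$. Split $((i-1)m,im]$ into two halves. All counted rounds in one half are still pending at the end of that half, or at the end of round $T$ if that comes first. Hence $n^m_i\le2Q$, and
$$Z=\widetilde O\big(\sqrt{dT}+\min\{\sqrt\Lambda,\sqrt d\,Q\}\big).$$
With $\chi=1$ and $\rho=d$, (12) proves (a).

For (b), note that independent variables $X_s\in[0,1]$ satisfy $\mathbb Ee^{\sum X_s}\le e^{2\sum\mathbb EX_s}$. So $\sum X_s\le2\sum\mathbb EX_s+L$ with probability at least $1-e^{-L}$. For each $t$, apply this to the indicators $\mathbb I\{\tau_s>t-s\}$ with $s\le t$, whose means sum to at most $\mu_\tau$. Apply it once more to the variables $\min\{\tau_s,T\}/T$. We obtain
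$$Q\le2\mu_\tau+L,\qquad \Lambda\le2T\mu_\tau+TL .$$
Substituting these into (a) proves (b). Undoing the rescaling of Section 4 gives the stated dependence on $M$ and $\kappa$. ∎

## C. Proof of Theorem 5.4

We give one family of instances for each term, repeating arms where necessary to reach $K=2^d$. The first two arguments are standard, and we include them to verify the norm constraints. They hold for every fixed delay sequence, since a learner with immediate feedback can simulate such delays.

**Statistical term.** Use the arms $\{\pm1\}^d/(2\sqrt d)$, and draw $\Theta_*$ uniformly from $\{\pm\sqrt{d/T}\}^d$. Then $\|\Theta_*\|=d/\sqrt T\le1$.

Flipping one coordinate of $\Theta_*$ changes each logit by at most $2/\sqrt T$. Two Bernoulli laws whose logits differ by $x$ have KL divergence at most $x^2/8$. So the two laws of the history have KL divergence at most $1/2$, and total variation distance at most $1/2$ by Pinsker's inequality. Each played arm therefore has the wrong sign in each coordinate with probability at least $1/4$. A wrong sign costs $1/\sqrt T$ in utility, so $\mathbb ER_T\ge d\sqrt T/4$.

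**Corruption term.** Use the arms $e_1/2,\dots,e_d/2$, and let $\Theta_*=e_j$ with $j$ uniform. The adversary replaces the outcomes of the first $\mathcal C$ duels involving $e_j/2$ by fair coins. Duels not involving that arm are already fair.

Couple this process with a run in which all outcomes are fair coins, which is independent of $j$. Let $n=\min\{T,\lfloor d\mathcal C/8\rfloor\}$. In the first $n$ rounds of the fair run, the expected number of duels involving $e_j/2$ is at most $2n/d$. With probability at least $1/2$, their number is at most $4n/d\le\min\{\mathcal C,n/2\}$. On that event the two runs coincide for $n$ rounds, and at least $n/2$ of these rounds have regret $1/2$. Hence $\mathbb ER_T\ge n/8$.

**Delay term.** We may assume that the relevant parameter, $\Lambda_0$ or $\mu_\tau$, is positive. Following Han et al. (2020), use $n\le d$ consecutive phases of length $m$, where $nm\le T$. Phase $i$ offers the arms $\pm e_i/2$, and every round in a phase has delay at least $m$. The first $n$ coordinates of $\Theta_*$ are independent and uniform on $\{\pm1/\sqrt n\}$, and the others are zero.

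No feedback that depends on coordinate $i$ arrives during phase $i$. Each round of a phase thus has expected regret $1/(2\sqrt n)$, and $\mathbb ER_T\ge m\sqrt n/2$. We choose $n$ and $m$ as follows.

- For the budget $\Lambda_0$, take $n=1$ and $m=\min\{T,\lfloor\sqrt{\Lambda_0}\rfloor\}$. Give delay $m$ to the first $m$ rounds and delay zero to the rest. The total delay is $m^2\le\Lambda_0$.
- For the constant delay $\mu_\tau$, take $m=\min\{\mu_\tau,T\}$ and $n=\min\{d,\lfloor T/m\rfloor\}$.

In both cases $m\sqrt n=\Omega(\min\{T,\mathcal D\})$.

Each of the three bounds holds on average over a prior, and hence for some fixed $\Theta_*$. The largest of them is at least a third of their sum, which proves the theorem. ∎
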